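# Restarted Warm-Up Makes the Last Iterate of Stochastic Gradient Methods Optimal at Every Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The last iterate of Stochastic Gradient Descent (SGD) attains the optimal convex rates when the step size decays to zero at a known horizon $T$. For deterministic schedules that do not know $T$, the existing general bounds lose a logarithmic factor, and this loss is unavoidable for the subgradient method. We show that it disappears when the gradients come from i.i.d. smooth convex losses. It suffices to raise the step size linearly from zero and to start over at each power of two. At every time $T$, the last iterate then has error $O(1/\sqrt T)$ on convex problems, $O(1/T)$ on strongly convex problems, and $O(1/T)$ under interpolation.

The bounds are dimension-free. They allow arbitrary convex constraints and regularizers, as well as non-smooth losses handled by proximal steps. In expectation, they need finite variance only at a minimizer. Under sub-Gaussian noise, the first two also hold with high probability. On unbounded domains, the $O(1/\sqrt T)$ rate uses a vanishing weight decay, without which no schedule attains it. The proof compares a run with a copy that starts one sample later.

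## 1 Introduction

We study the convex problem
$$\min_{x\in\mathbb R^d}\;F(x):=\mathbb E_z\left[f_z(x)+g_z(x)\right]+h(x).$$
Here $f_z$ is a smooth loss, $g_z$ is an optional Lipschitz loss, and $h$ encodes a regularizer or a constraint. The standard method draws one sample per iteration, takes a gradient step on the smooth part and a proximal step on the rest, and returns its last iterate.

Liu and Zhou (2024) gave a unified analysis of the last iterate of stochastic gradient methods. Their results come in pairs. If the horizon $T$ is known, a step size that decays to zero at time $T$ gives the optimal rates $O(1/\sqrt T)$ and $O(1/T)$ for convex and strongly convex problems. If $T$ is unknown, both rates carry an extra factor $\log T$.

There is strong evidence that some loss is inherent. Jain et al. (2021) conjectured that no horizon-free schedule is optimal. Kornowski and Shamir (2026) proved this for the subgradient method, whose best horizon-free rate is $\Theta(\sqrt{\log T/T})$. For smooth objectives, Grimmer and Shen (2026) and Condat and Richtárik (2026) computed the exact worst case over unbiased oracles of bounded variance. It contains the same harmonic sum that produces the logarithm in the upper bounds.

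These smooth hard instances use noise whose distribution changes at every iteration. In statistical learning, the losses are identically distributed. Schliserman and Koren (2026) ask whether logarithmic factors are needed for such losses, and point to the contrast with the horizon-free non-smooth case. This is our first question.

> *Q1: For i.i.d. smooth convex losses, does one deterministic schedule give the last iterate the rate $O(1/\sqrt T)$ at every time $T$?*

For unconstrained smooth strongly convex problems, a horizon-free $O(1/T)$ rate follows from a bound on the distance to the minimizer. As Liu and Zhou (2024, Section 2.1) explain, this argument fails under constraints, since the gradient need not vanish at the minimizer. Their horizon-free bound there is $O(\log T/T)$.

> *Q2: Is $O(1/T)$ attainable at every time for strongly convex problems with arbitrary constraints and regularizers?*

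Finally, a bound in expectation leaves room for the logarithm to return on events of small probability.

> *Q3: Do the same rates hold with high probability?*

### 1.1 Our Contributions

We answer all three questions positively with one family of schedules, which we call *restarted warm-up*. Between consecutive powers of two, the step size increases linearly from zero to a peak.

- For convex problems, we prove the rate $O(L/T+(M+\sigma)/\sqrt T)$ at every $T$. Here $L$ is the smoothness of $f_z$, $M$ is the Lipschitz constant of $g_z$, and $\sigma^2$ is the gradient variance at a minimizer. The plain method has this rate on bounded domains, and on all domains when $M=\sigma=0$. In general, a vanishing weight decay suffices.
- For strongly convex problems on any domain, we remove the factor $\log T$ from the horizon-free rate. No weight decay is needed.
- Under sub-Gaussian noise, the same bounds hold with probability $1-\delta$ once the noise level is multiplied by $\sqrt{\log(e/\delta)}$.
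- We give an analysis based on shifting the sample sequence. It yields bounds that are false for general unbiased oracles.

Our setting is narrower than that of Liu and Zhou (2024) in three ways. The sample losses are convex and identically distributed. Non-smooth losses enter through proximal steps, which cannot be replaced by subgradient steps in view of Kornowski and Shamir (2026). The geometry is Euclidean.

### 1.2 Related Work

We discuss plain methods, which keep a single iterate. With averaging or momentum, optimal horizon-free rates are classical (Nesterov and Shikhman, 2015; Cutkosky, 2019).

**Last iterate for general oracles:** Shamir and Zhang (2013) proved the rates $O(\log T/\sqrt T)$ and $O(\log T/T)$, and Harvey et al. (2019) extended them to high probability. Horizon-dependent schedules remove the logarithm (Jain et al., 2021; Defazio et al., 2023; Liu and Zhou, 2024; Zamani and Glineur, 2025).

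**Last iterate for i.i.d. smooth convex losses:** Moulines and Bach (2011) obtained $O(T^{-1/3})$. Attia et al. (2025) and Garrigos et al. (2025) obtained $\widetilde O(1/\sqrt T)$ assuming finite variance only at a minimizer, and Vaidyan et al. (2026) extended this to proximal methods. Schliserman and Koren (2026) proved $\widetilde O(1/T)$ under interpolation with a constant step size. We make no claim about whether constant step sizes need these logarithms.

**Lower bounds for horizon-free schedules:** Harvey et al. (2019) showed that the logarithm is needed for the classical step sizes on non-smooth problems. For arbitrary deterministic schedules, the optimal rates of the subgradient method are $\Theta(\sqrt{\log T/T})$ (Kornowski and Shamir, 2026) and, under strong convexity, $\Theta(\log T/T)$ (de Feo, 2026). Li et al. (2026) study the stronger requirement that a single high-probability event cover all times.

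**Warm-up and restarts:** Linear warm-up is common in practice (Goyal et al., 2017). So are restarts with doubling periods (Loshchilov and Hutter, 2017), although there the step size decreases within each period.

## 2 Preliminaries

**Notations:** $\|\cdot\|$ is the Euclidean norm, $[n]:=\{1,\dots,n\}$, $a\wedge b:=\min\{a,b\}$, $a\vee b:=\max\{a,b\}$ and $a_+:=a\vee0$. The letter $C$ denotes a universal constant that may change from line to line. The symbols $O(\cdot)$ and $\asymp$ hide only universal constants.

The function $h$ is proper, closed and convex, with domain $\mathcal X$. We assume that $f:=\mathbb Ef_z$ and $g:=\mathbb Eg_z$ are finite and that $\nabla f=\mathbb E\nabla f_z$. The gradient noise is $\xi_z(x):=\nabla f_z(x)-\nabla f(x)$. We use the following assumptions.

**1. Existence of a minimizer:** $F$ has a minimizer $x^*$.

**2. I.i.d. samples:** $z_1,z_2,\dots$ are independent copies of $z$.

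**3. Convex losses:** On $\mathbb R^d$, each $f_z$ is convex with $L$-Lipschitz gradient, and each $g_z$ is convex and $M$-Lipschitz.

**4A. Finite variance at the minimizer:** $\mathbb E\|\xi_z(x^*)\|^2\le\sigma^2$.

**4B. Sub-Gaussian noise:** $\sigma>0$ and $\mathbb E\exp(\|\xi_z(x)\|^2/\sigma^2)\le e$ for all $x\in\mathcal X$.

For an initial point $x^1\in\mathcal X$ and $\delta\in(0,1)$, we write
$$\Delta(x):=F(x)-F(x^*),\qquad D:=\|x^1-x^*\|,\qquad \nu:=\sigma+2M,\qquad \nu_\delta:=\nu\sqrt{\log(e/\delta)}.$$

For the high-probability analysis, $\mathsf S(b)$ denotes a nonnegative random variable $Z$ with $\mathbb E\exp(Z/(Cb))\le2$. Up to the constant, this says that $Z\le Cb\log(e/\delta)$ with probability at least $1-\delta$, for every $\delta$. By the triangle inequality for the sub-exponential norm,
$$\sum_i\mathsf S(b_i)=\mathsf S\Big(\sum_ib_i\Big),$$
whatever the dependence between the terms. We need one standard concentration bound.

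**Lemma 2.1.** *Let $N_t$ be martingale differences for a filtration $(\mathcal F^t)$. Let $\rho_t\ge0$ be $\mathcal F^{t-1}$-measurable with $\mathbb E[\exp(N_t^2/\rho_t^2)\mid\mathcal F^{t-1}]\le e$, where $0/0:=0$. Then for every $b>0$,*
$$\sup_{k\ge0}\sum_{t=1}^k\Big(N_t-\frac{\rho_t^2}{b}\Big)\le\mathsf S(b).$$

### 2.1 Convergence Criterion

We fix one infinite deterministic sequence of step sizes and bound $\Delta(x^{T+1})$ for every $T\ge1$. This is the anytime criterion of Kornowski and Shamir (2026). Our high-probability bounds likewise hold for each fixed $T$.

It matters that the schedule is deterministic. A randomized schedule can skip a random fraction of the updates, which makes the current point a randomly selected iterate and so amounts to averaging.

## 3 Anytime Last-Iterate Convergence of Stochastic Gradient Methods

> **Algorithm 1** Proximal SGD with restarted warm-up
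>
> **Input:** $x^1\in\mathcal X$, peaks $\bar\eta_k>0$ and weight decays $\lambda_k\ge0$ for $k\ge0$.
>
> **for** $t=1,2,\dots$ **do**
>
> $\quad k=\lfloor\log_2t\rfloor,\qquad \eta_t=\bar\eta_k\,\dfrac{t-2^k+1}{2^k}$
>
> $\quad x^{t+1}=\operatorname{argmin}_x\ \langle\nabla f_{z_t}(x^t),x\rangle+g_{z_t}(x)+h(x)+\dfrac{\lambda_k}2\|x-x^1\|^2+\dfrac{\|x-x^t\|^2}{2\eta_t}$

We call the iterations $2^k\le t<2^{k+1}$ *epoch $k$*. A restart resets only the step size, and the iterate carries over. Except in Theorem 3.4, we take $\lambda_k=0$. Algorithm 1 is then projected or proximal SGD if $g_z=0$, and the stochastic proximal point method if $f_z=0$.

Throughout, $c>0$ is a small universal constant, fixed in Section 4. We have not tried to optimize it.

### 3.1 General Convex Functions

**Theorem 3.1.** *Under Assumptions 1–3 and 4A, let $\eta>0$ and take $\bar\eta_k=\frac cL\wedge\frac{\eta}{\sqrt{2^k}}$. Then for every $T\ge1$,*
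$$\mathbb E\,\Delta(x^{T+1})\le O\left(\frac{LR^2}{T}+\frac1{\sqrt T}\Big[\frac{R^2}{\eta}+\eta\nu^2\Big]\right),\qquad R^2:=\operatorname{diam}(\mathcal X)^2\wedge\Big(D^2+\nu^2\sum_{t=1}^T\eta_t^2\Big).$$
*In particular, if $\mathcal X$ has diameter at most $D_{\mathcal X}$, the choice $\eta=D_{\mathcal X}/\nu$ gives*
$$\mathbb E\,\Delta(x^{T+1})\le O\left(\frac{LD_{\mathcal X}^2}{T}+\frac{(M+\sigma)D_{\mathcal X}}{\sqrt T}\right).$$
*If $\nu=0$, the peaks $\bar\eta_k=c/L$ give $\mathbb E\,\Delta(x^{T+1})\le O(LD^2/T)$ on any domain.*

The order $1/\sqrt T$ is optimal among all algorithms, including those that know $T$ (Nemirovski and Yudin, 1983). Under interpolation, so is the order $1/T$ (Woodworth and Srebro, 2021). The interpolation case includes relaxed Kaczmarz and random projection methods, for which $f_z$ is half the squared distance to a convex set.

**Theorem 3.2.** *Under Assumptions 1–3 and 4B, take the peaks of Theorem 3.1. For every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
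$$\Delta(x^{T+1})\le O\left(\frac{LR_\delta^2}{T}+\frac1{\sqrt T}\Big[\frac{R_\delta^2}{\eta}+\eta\nu_\delta^2\Big]\right),$$
*where $R_\delta$ is defined as $R$ with $\nu_\delta$ in place of $\nu$.*

On a bounded domain, a single schedule therefore gives $O(\log(e/\delta)/\sqrt T)$ for all $T$ and $\delta$. Tuning $\eta$ to $\delta$ gives $O(\sqrt{\log(e/\delta)/T})$. These are the orders that Liu and Zhou (2024) obtain when the horizon is known.

#### 3.1.1 Optimal Rates on Unbounded Domains

On an unbounded domain, $R^2$ grows like $\log T$ because noise accumulates in flat directions. The same term appears in the classical bound for the averaged iterate. An elementary example shows that step sizes alone cannot remove this obstruction.

**Proposition 3.3.** *Fix $L,\sigma,D>0$. No deterministic nonnegative schedule gives SGD a worst-case expected error $O(1/\sqrt T)$ for all $T$ over one-dimensional unconstrained quadratics satisfying Assumptions 1–3 and 4B.*

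A vanishing weight decay resolves this, in the spirit of stabilized mirror descent (Fang et al., 2022). For $g_z=h=0$ and $x^1=0$, the update is $x^{t+1}=(x^t-\eta_t\nabla f_{z_t}(x^t))/(1+\eta_t\lambda_k)$.

**Theorem 3.4.** *Under Assumptions 1–3 and 4A, take the peaks of Theorem 3.1 and $\lambda_k=1/(c\bar\eta_k2^k)$. On any domain and for every $T\ge1$,*
$$\mathbb E\,\Delta(x^{T+1})\le O\left(\frac{LD^2}{T}+\frac1{\sqrt T}\Big[\frac{D^2}{\eta}+\eta\nu^2\Big]\right).$$
*Under Assumption 4B, $\Delta(x^{T+1})$ satisfies the same bound with probability at least $1-\delta$, with $\nu_\delta$ in place of $\nu$.*

### 3.2 Strongly Convex Functions

We need only quadratic growth. It holds whenever $F$ is $\mu$-strongly convex, regardless of which summand supplies the curvature.

**Theorem 3.5.** *Under Assumptions 1–3 and 4A, suppose that $\Delta(x)\ge\frac\mu2\|x-x^*\|^2$ on $\mathcal X$ for some $\mu>0$. Let $\kappa:=L/\mu$ and take $\bar\eta_k=\frac cL\wedge\frac1{c\mu2^k}$. On any domain and for every $T\ge1$,*
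$$\mathbb E\,\Delta(x^{T+1})\le O\left(\frac{\mu(1+\kappa)^2D^2}{T(T+\kappa)}+\frac{\nu^2}{\mu(T+\kappa)}\right).$$
*Under Assumption 4B, $\Delta(x^{T+1})$ satisfies the same bound with probability at least $1-\delta$, with $\nu_\delta$ in place of $\nu$.*

This has the form of the unknown-horizon bounds of Liu and Zhou (2024), with the factor $\log T$ deleted. The schedule depends only on $L$ and $\mu$.

## 4 Unified Theoretical Analysis

All four theorems follow from the analysis of a single warm-up. We state three lemmas here and prove them in Appendix B. Let $r_z:=g_z+h$, and denote one step of size $\alpha>0$ by
$$\Phi_{\alpha,z}(x):=\operatorname{prox}_{\alpha r_z}\big(x-\alpha\nabla f_z(x)\big),\qquad \Phi_{0,z}(x):=x.$$

Fix a starting point $x\in\mathcal X$, a length $n\ge1$ and a peak $\alpha>0$, and let $\gamma:=\alpha/n$. For $j\ge0$, *run $j$* is the warm-up that ignores the first $j$ samples:
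$$x_j^0=x_j^1=x,\qquad x_j^{t+1}=\Phi_{t\gamma,\,z_{j+t}}(x_j^t)\quad(t\in[n]).$$
Run $0$ is the actual one, and the others exist only in the analysis. Define the sample losses
$$\ell_j^t:=f_{z_{j+t}}(x_j^t)+r_{z_{j+t}}(x_j^{t+1}),\qquad 0\le t\le n,\quad j+t\ge1.$$

All runs have the same distribution. Moreover, runs $j-1$ and $j$ process each shared sample with step sizes that differ by exactly $\gamma$. This includes the sample that run $j$ skips, because the schedule starts from zero. With a constant step size, the skipped sample would instead cause a discrepancy of a full step.

**Lemma 4.1.** *Under Assumption 3, if $\alpha\le1/L$, then for all $j\ge1$ and $t\in[n]$,*
$$\|x_{j-1}^{t+1}-x_j^t\|^2\le2\gamma\sum_{s=1}^t\big(\ell_j^{s-1}-\ell_{j-1}^s\big)+2\gamma^2\sum_{s=1}^t\|\nabla f_{z_{j-1+s}}(x_{j-1}^s)\|^2.$$

Since $\mathbb E\ell_j^s$ does not depend on $j$, the first sum telescopes in expectation. For unconstrained SGD with stochastic gradients of second moment at most $G^2$, nonnegativity of the left side already gives
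$$\mathbb EF(x_0^n)\le F(x)+\alpha G^2.$$
No harmonic sum appears.

Coupling two runs through nonexpansiveness is the method of algorithmic stability (Hardt et al., 2016). Comparing proximal sequences with different steps, and comparing a flow with a rescaled copy of itself, are classical in nonlinear semigroup theory (Kobayashi, 1975; Bénilan and Crandall, 1981). The observation here is that under warm-up, a delay of one sample is itself a small change of step sizes.

The next two lemmas involve an arbitrary comparator $u\in\mathcal X$, through
$$B:=\Delta(u)+\frac{\|x-u\|^2}{\alpha n}.$$

**Lemma 4.2.** *Under Assumptions 1–3 and 4A, if $\alpha\le1/(2560L)$, then*
$$\mathbb E\,\Delta(x_0^{n+1})\le\tfrac18\Delta(x)+9B+80\alpha\nu^2.$$

With $u=x^*$, this gives a contraction from one epoch to the next. With $u=x$, it gives $\mathbb E\Delta(x_0^{n+1})\le C(\Delta(x)+\alpha\nu^2)$. Every prefix of a warm-up is again a warm-up, so the second bound covers all iterates inside an epoch. A prefix of a decaying schedule does not end at zero, which is why decay needs the horizon.

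Lemma 4.2 is false for general unbiased oracles. For $x=x^*$ and $g_z=0$, it gives $O(\alpha\sigma^2)$. For the same step sizes, the exact worst case over oracles of variance $\sigma^2$ is of order $\alpha\sigma^2\log n$ (Condat and Richtárik, 2026, Theorem 1.2).

**Lemma 4.3.** *There is a universal $C_0\ge160$ such that, under Assumptions 1–3 and 4B, if $\alpha\le1/(2L)$, then*
$$\Delta(x_0^{n+1})\le\tfrac18\Delta(x)+C_0B+\mathsf S(\alpha\nu^2).$$

This lemma needs a further idea, since the telescoping above holds only in expectation. The endpoints $x_0^{n+1},x_1^{n+1},\dots$ form a stationary sequence. We show that they are also a trajectory of the *constant* step size $\alpha$, up to perturbations whose squared norms have a small sum. Once such a trajectory has reached a low level, it spends an exponentially small fraction of its time at high levels. By stationarity, the expected fraction of time above a level equals the probability that the actual endpoint lies above it.

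From now on, $c:=1/(16C_0)$. In particular, $c\le1/2560$.

## 5 Conclusion

For i.i.d. convex losses, the last iterate can be optimal at every time without averaging, momentum or knowledge of the horizon. Warm-up serves the purpose that decay serves for a known horizon. Our argument uses the nonexpansiveness of Euclidean steps, and we do not know for which mirror maps an analogue holds. The shift comparison itself needs only stationary samples, which suggests an extension to Markovian data.

## A Technical Lemmas

### A.1 Proof of Lemma 2.1

Lemma 2.1 of Liu and Zhou (2024) states the following in dimension one. If $\xi$ is conditionally centered and $\mathbb E[e^{a\xi^2}\mid\mathcal F]\le e^{a}$ for all $a\in[0,1]$, then $\mathbb E[e^{Z\xi}\mid\mathcal F]\le e^{Z^2}$ for every $\mathcal F$-measurable $Z$.

By Jensen's inequality, this applies to $\xi=N_t/\rho_t$ and $Z=\rho_t/b$. Hence $\exp\big(b^{-1}\sum_{t\le k}(N_t-\rho_t^2/b)\big)$ is a supermartingale. By Ville's inequality, the supremum in the lemma exceeds $s$ with probability at most $e^{-s/b}$. ∎

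### A.2 Normalization and Basic Bounds

Subtract $f(x^*)+\langle\nabla f(x^*),\cdot-x^*\rangle$ from every $f_z$ and add it to $h$. Then subtract $F(x^*)$ from $h$. This changes none of $\Phi$, $\xi$ and $\Delta$. Let $r:=g+h$. We now have $\nabla f(x^*)=0$, $0\in\partial r(x^*)$ and $f(x^*)=r(x^*)=0$, so
$$f\ge0,\qquad r\ge0,\qquad \Delta=f+r,\qquad \|\nabla f(x)\|^2\le2Lf(x),\qquad f(x)\le\tfrac L2\|x-x^*\|^2.\tag{1}$$
We use this normalization throughout the appendix.

Let $\zeta_z(x):=\|\xi_z(x)\|+2M$. Convexity and smoothness of each $f_z$ give $\mathbb E\|\nabla f_z(x)-\nabla f_z(x^*)\|^2\le2Lf(x)$. Under Assumption 4A, it follows that
$$\mathbb E\|\xi_z(x)\|^2\le\mathbb E\|\nabla f_z(x)\|^2\le2\sigma^2+4Lf(x),\qquad \mathbb E\,\zeta_z(x)^2\le4\nu^2+8Lf(x).\tag{2}$$
The ratio $\zeta_z(x)/\nu$ is a convex combination of $\|\xi_z(x)\|/\sigma$ and $1$. Under Assumption 4B, we therefore have
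$$\mathbb E\exp\big(\zeta_z(x)^2/\nu^2\big)\le e\qquad(x\in\mathcal X).\tag{3}$$

The next lemma is the usual one-step inequality, as in Liu and Zhou (2024), adapted to a proximal step on $g_z$.

**Lemma A.1.** *Let $x,u\in\mathcal X$, $0<\alpha\le1/(2L)$, $x^+=\Phi_{\alpha,z}(x)$ and $\zeta=\zeta_z(x)$. Then*
$$\|x^+-u\|^2+2\alpha\big(\Delta(x^+)-\Delta(u)\big)\le\|x-u\|^2+2\alpha N+2\alpha^2\zeta^2,$$
*where $\mathbb E_zN=0$ and $|N|\le\zeta\|x-u\|$.*

*Proof.* The function $\phi:=\langle\xi_z(x),\cdot\rangle+g_z-g$ is $\zeta$-Lipschitz and has mean zero at each point. Let $N:=\phi(u)-\phi(x)$ and $d:=\|x^+-x\|$. Optimality of $x^+$ gives
$$2\alpha\big[\langle\nabla f(x),x^+-u\rangle+r(x^+)-r(u)+\phi(x^+)-\phi(u)\big]\le\|x-u\|^2-\|x^+-u\|^2-d^2.$$
By convexity and smoothness, the inner product is at least $f(x^+)-f(u)-Ld^2/2$. Also, $\phi(x^+)-\phi(u)\ge-N-\zeta d$. The claim follows from $2\alpha\zeta d-(1-\alpha L)d^2\le2\alpha^2\zeta^2$. ∎

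**Lemma A.2.** *Let $x\in\mathcal X$, $\alpha\ge0$, $x^+=\Phi_{\alpha,z}(x)$ and $\zeta=\zeta_z(x)$. There is a point $\bar x$, not depending on $z$, such that $\|x^+-\bar x\|\le\alpha\zeta$ and*
$$\big|f_z(x)+r_z(x^+)-f(x)-r(x^+)-N'\big|\le\alpha\zeta^2,$$
*where $N':=(f_z-f)(x)+(g_z-g)(\bar x)$ has mean zero.*

*Proof.* If $\alpha=0$, take $\bar x=x$. Otherwise take $\bar x=\operatorname{prox}_{\alpha h}(x-\alpha\nabla f(x))$. By the subdifferential sum rule,
$$x^+=\operatorname{prox}_{\alpha h}\big(x-\alpha\nabla f_z(x)-\alpha s\big)$$
for some $s\in\partial g_z(x^+)$. Since $\|s\|\le M$, nonexpansiveness gives $\|x^+-\bar x\|\le\alpha\zeta$. The quantity to be bounded equals $|(g_z-g)(x^+)-(g_z-g)(\bar x)|$, which is at most $2M\alpha\zeta\le\alpha\zeta^2$. ∎

The last technical lemma is a standard high-probability bound for weighted averages (cf. Liu et al., 2023).

**Lemma A.3.** *Under Assumptions 1–3 and 4B, let $x^{t+1}=\Phi_{\eta_t,z_t}(x^t)$ for $t\in[T]$, with deterministic $x^1\in\mathcal X$ and $0<\eta_t\le1/(2L)$. Let $S=\sum_t\eta_t$ and $Q=\sum_t\eta_t^2$. For every $u\in\mathcal X$,*
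$$\max_{t\le T+1}\|x^t-u\|^2+\sum_{t=1}^T\eta_t\Delta(x^{t+1})\le C\big(\|x^1-u\|^2+S\Delta(u)\big)+\mathsf S(Q\nu^2).$$

*Proof.* Denote the maximum by $P$. Sum Lemma A.1, and apply Lemma 2.1 to $2\eta_tN_t$ with $\rho_t=2\eta_t\nu\|x^t-u\|$ and $b=8Q\nu^2$. Then $\sum_t\rho_t^2/b\le P/2$. Using (3) for the squared noise terms, we obtain for all $0\le k\le T$ simultaneously
$$\|x^{k+1}-u\|^2+2\sum_{t\le k}\eta_t\Delta(x^{t+1})\le\Gamma+P/2,$$
where $\Gamma=\|x^1-u\|^2+2S\Delta(u)+\mathsf S(Q\nu^2)$. Hence $P\le2\Gamma$ and $\sum_t\eta_t\Delta(x^{t+1})\le\Gamma$. ∎

## B Missing Proofs in Section 4

### B.1 Proof of Lemma 4.1

Let $p,q\in\mathcal X$ and $0\le\beta\le1/L$. Set $p^+=\Phi_{\beta+\gamma,z}(p)$ and $q^+=\Phi_{\beta,z}(q)$. We claim that
$$\|p^+-q^+\|^2\le\|p-q\|^2+2\gamma\big[f_z(q)+r_z(q^+)-f_z(p)-r_z(p^+)\big]+2\gamma^2\|\nabla f_z(p)\|^2.\tag{4}$$

First consider the gradient steps $\tilde p=p-(\beta+\gamma)\nabla f_z(p)$ and $\tilde q=q-\beta\nabla f_z(q)$. With $w=\nabla f_z(p)-\nabla f_z(q)$, we have $\tilde p-\tilde q=p-q-\beta w-\gamma\nabla f_z(p)$. Thus
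$$\|\tilde p-\tilde q\|^2\le\|p-q\|^2-2\beta\langle w,p-q\rangle+2\beta^2\|w\|^2-2\gamma\langle\nabla f_z(p),p-q\rangle+2\gamma^2\|\nabla f_z(p)\|^2.$$
By cocoercivity, the two terms containing $w$ have a nonpositive sum. By convexity, $\langle\nabla f_z(p),p-q\rangle\ge f_z(p)-f_z(q)$.

Next, the optimality conditions of the proximal steps give
$$\langle\tilde p-p^+,q^+-p^+\rangle\le(\beta+\gamma)\big(r_z(q^+)-r_z(p^+)\big),$$
$$\langle\tilde q-q^+,p^+-q^+\rangle\le\beta\big(r_z(p^+)-r_z(q^+)\big).$$
The second inequality also holds for $\beta=0$, where both sides vanish. Adding the two and using $2\langle a,b\rangle\le\|a\|^2+\|b\|^2$ yields
$$\|p^+-q^+\|^2\le\|\tilde p-\tilde q\|^2+2\gamma\big(r_z(q^+)-r_z(p^+)\big).$$
This proves (4).

Apply (4) with $p=x_{j-1}^s$, $q=x_j^{s-1}$, $\beta=(s-1)\gamma$ and $z=z_{j-1+s}$. Summing over $s\in[t]$ proves the lemma, since $x_{j-1}^1=x_j^0$. ∎

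### B.2 Proof of Lemma 4.2

By Lemma A.1, (2) and induction, all expectations below are finite. Define
$$H:=4\nu^2+8L\max_{t\in[n]}\mathbb Ef(x_0^t),\qquad V_t:=\mathbb E\|x_0^{t+1}-x_1^t\|^2,\qquad U_t:=\mathbb E\|x_0^t-u\|^2.$$
By (2), $H$ bounds both $\mathbb E\,\zeta_{z_t}(x_0^t)^2$ and $\mathbb E\|\nabla f_{z_t}(x_0^t)\|^2$ for $t\in[n]$.

**Step 1: the two runs stay close.** We have $\mathbb E\ell_1^0=\Delta(x)$, and $\mathbb E\ell_1^s=\mathbb E\ell_0^s$ for $s\ge1$. Lemma 4.1 with $j=1$ therefore gives
$$V_t\le2\gamma\big(\Delta(x)-\mathbb E\ell_0^t\big)+2\gamma^2tH.$$
Lemma A.2 and $r\ge0$ give $\mathbb E\ell_0^t\ge\mathbb Ef(x_0^t)-\alpha H$. Since $\gamma t\le\alpha$,
$$\frac{V_t}{2\gamma}+\mathbb Ef(x_0^t)\le\Delta(x)+2\alpha H\qquad(t\in[n]).\tag{5}$$
In particular, $H\le4\nu^2+8L\Delta(x)+16\alpha LH$, and so
$$H\le8\nu^2+16L\Delta(x).\tag{6}$$

**Step 2: the last step changes the distance to $u$ only slightly.** Lemma A.1 gives
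$$U_{t+1}+2t\gamma\,\mathbb E\Delta(x_0^{t+1})\le U_t+2t\gamma\big(\Delta(u)+\alpha H\big).\tag{7}$$
Summing over $t<n$ shows that $U_n\le\alpha n(B+\alpha H)$.

The point $x_1^n$ has the same law as $x_0^n$, so $\mathbb E\|x_1^n-u\|^2=U_n$. Expanding $\|x_0^{n+1}-u\|^2$ around $x_1^n$ and applying the Cauchy–Schwarz inequality gives
$$U_{n+1}\ge U_n-2\sqrt{U_nV_n}.$$
Insert this into (7) with $t=n$, and bound $V_n$ by (5):
$$\mathbb E\Delta(x_0^{n+1})\le\Delta(u)+\alpha H+\frac{\sqrt{U_nV_n}}\alpha\le B+\alpha H+\sqrt{2(B+\alpha H)\big(\Delta(x)+2\alpha H\big)}.$$
By $\sqrt{2ab}\le8a+b/16$, the right side is at most $\Delta(x)/16+9B+10\alpha H$. Finally, (6) and $\alpha L\le1/2560$ give $10\alpha H\le80\alpha\nu^2+\Delta(x)/16$. ∎

### B.3 Proof of Lemma 4.3

Let $\varepsilon:=\alpha\nu^2$. Lemma A.3 applies to every run $j$ and gives
$$\frac1{\alpha n}\Big(\max_{t\le n+1}\|x_j^t-u\|^2+\sum_{t=1}^nt\gamma\,\Delta(x_j^{t+1})\Big)\le CB+\mathsf S(\varepsilon).\tag{8}$$
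In particular, $\Delta(x_0^{n+1})\le CnB+\mathsf S(n\varepsilon)$. This proves the lemma when $n$ is below any fixed universal constant.

Now fix an integer $1\le m\le n/2$, and set
$$\theta:=m/n,\qquad \Lambda:=\theta\Delta(x)+B/\theta.$$
We will prove that
$$\Delta(x_0^{n+1})\le C\Lambda+\mathsf S(\varepsilon/\theta).\tag{9}$$
For large $n$, the lemma then follows by taking $m=\lfloor\theta_0n\rfloor$ with a small universal $\theta_0$.

Define
$$X_j:=x_j^{n+1},\qquad Y_j:=x_j^n,\qquad e_j:=\frac{\|Y_j-X_{j-1}\|^2}{\alpha},\qquad E_j:=\sum_{i=1}^je_i.$$
Let $\mathcal G_j$ be generated by $z_1,\dots,z_{j+n}$. Then $Y_j$ and $e_j$ are $\mathcal G_{j-1}$-measurable, and
$$X_j=\Phi_{\alpha,z_{j+n}}(Y_j).$$
Thus $(X_j)$ is a constant-step trajectory that is perturbed before each step. We write $\zeta_j:=\zeta_{z_{j+n}}(Y_j)$.

**Step 1: the average gap within a run.** Let $A_j:=\frac1n\sum_{t=1}^n\Delta(x_j^t)$. Apply Lemma A.3 to the first $k\le n$ steps of run $j$, with comparator $x$. Keeping only the steps of size at least $k\gamma/2$ gives
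$$\sum_{k/2<t\le k}\Delta(x_j^{t+1})\le Ck\Delta(x)+\mathsf S(k\varepsilon).$$
Summing over the powers of two $k<2m$ bounds the terms with $t\le m$ by $Cm\Delta(x)+\mathsf S(m\varepsilon)$. For $t>m$, we have $t\gamma\ge\theta\alpha$ and can use (8). The remaining term is $\Delta(x_j^1)=\Delta(x)$. Altogether,
$$A_j\le C\Lambda+\mathsf S(\varepsilon/\theta).\tag{10}$$

**Step 2: the total perturbation.** Sum Lemma 4.1 with $t=n$ over $j\in[2m]$. The interior losses cancel, leaving
$$
\begin{aligned}
E_{2m}\le{}&\frac2n\Big[\sum_{j=1}^{2m}\ell_j^0+\sum_{s=1}^{n-1}\ell_{2m}^s-\sum_{s=1}^{n-1}\ell_0^s-\sum_{j=0}^{2m-1}\ell_j^n\Big]\\
&+\frac{2\alpha}{n^2}\sum_{j=0}^{2m-1}\sum_{s=1}^n\|\nabla f_{z_{j+s}}(x_j^s)\|^2.
\end{aligned}\tag{11}
$$

We next replace the sample losses by population losses. Adding mean-zero constants to $f_z$ and $g_z$, we may assume that $f_z(u)=f(u)$ and $g_z(u)=g(u)$ for all $z$. For a step from a point $p$, the variable $N'$ of Lemma A.2 then satisfies
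$$|N'|\le\big(\|p-u\|\vee\|\bar p-u\|\big)\int_0^1\zeta_z\big(u+a(p-u)\big)\,da.$$
By (3) and Jensen's inequality, it meets the hypothesis of Lemma 2.1 with $\rho=\nu(\|p-u\|\vee\|\bar p-u\|)$. Moreover, (8) and $\|\bar p-p^+\|\le\alpha\zeta_z(p)$ give
$$\frac{\rho^2}{n\varepsilon}\le CB+\mathsf S(\varepsilon).$$

Each of the four sums in the bracket of (11) has at most $n$ terms. Its terms use distinct consecutive samples, and each starting point depends only on earlier samples. We may therefore apply Lemma 2.1 to $\pm N'$ with $b=n\varepsilon$. It follows that replacing every $\ell_j^s$ by $f(x_j^s)+r(x_j^{s+1})$ changes the bracket by at most $CnB+\mathsf S(n\varepsilon)$.

After this replacement, the first sum equals $2m\Delta(x)$, the second is at most $nA_{2m}$, and the last two are nonnegative by (1).

For the double sum, use $\|\nabla f_z(p)\|^2\le2\zeta_z(p)^2+4L\Delta(p)$. Since $\alpha L\le1/2$, its contribution is at most $\mathsf S(\varepsilon)+\frac4n\sum_{j<2m}A_j$. With (10), we conclude that
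$$E_{2m}\le C\Lambda+\mathsf S(\varepsilon/\theta).\tag{12}$$

**Step 3: some early endpoint has a small gap.** Expanding $\|X_{j-1}-u\|^2$ around $Y_j$ gives
$$\|Y_j-u\|^2\le\|X_{j-1}-u\|^2+\frac{\|Y_j-u\|^2}{m}+m\alpha e_j.$$
Combine this with Lemma A.1 for the step from $Y_j$ to $X_j$, and sum over $j\in[m]$:
$$\frac1m\sum_{j=1}^m\Delta(X_j)\le\Delta(u)+\frac{\|X_0-u\|^2}{2\alpha m}+\sum_{j=1}^m\frac{\|Y_j-u\|^2}{2\alpha m^2}+\frac{E_m}2+\frac1m\sum_{j=1}^m\big(N_j+\alpha\zeta_j^2\big).$$
Apply Lemma 2.1 with $\rho_j=\nu\|Y_j-u\|$ and $b=n\varepsilon$. Then (3), (8) and (12) yield
$$\min_{j\in[m]}\Delta(X_j)\le C\Lambda+\mathsf S(\varepsilon/\theta).\tag{13}$$

**Step 4: later endpoints rarely have a large gap.** This step is a stochastic analogue of the inequality of John and Nirenberg (1961). It also uses the device of moving the comparator toward the current iterate, from Zamani and Glineur (2025) and Liu and Zhou (2024).

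Fix $s_0\ge0$ and let $b:=36\varepsilon$. Define
$$W_j:=\Delta(X_j)-2E_j,\qquad \tau:=\inf\{j\ge0:W_j\le s_0\},\qquad Z_j:=\exp\big((W_j-s_0)_+/b\big).$$
We claim that
$$\Sigma:=\mathbb E\sum_{\tau<j\le2m}Z_j\le10m.\tag{14}$$

Apply Lemma A.1 to the step from $Y_j$, with comparator $X_{j-1}$. Since $2\alpha|N|\le\alpha e_j+\alpha^2\zeta_j^2$, we get
$$\|X_j-X_{j-1}\|^2+2\alpha\big(\Delta(X_j)-\Delta(X_{j-1})\big)\le2\alpha e_j+3\alpha^2\zeta_j^2.\tag{15}$$
Hence $W_j\le\overline W_j:=W_{j-1}+\frac32\alpha\zeta_j^2$. By (3), this also shows that $\Sigma<\infty$.

For a level $s\ge s_0$, set
$$K_j:=\{p:\Delta(p)\le s+2E_j\},\qquad P_j:=\operatorname{dist}(X_j,K_j)^2,\qquad \omega_j:=(W_j-s)_+.$$
The set $K_j$ is closed and convex, and it contains $x^*$. Thus $P_j$ and $\omega_j$ are integrable by (8). Both vanish unless $W_j>s$. We show that
$$\mathbb E[P_j+2\alpha\omega_j\mid\mathcal G_{j-1}]\le P_{j-1}+\alpha\omega_{j-1}+3\alpha^2\,\mathbb E\big[\zeta_j^2\mathbf 1\{\overline W_j>s\}\mid\mathcal G_{j-1}\big].\tag{16}$$
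There are two cases, and $\mathcal G_{j-1}$ determines which one occurs.

*Case $\omega_{j-1}\le e_j$.* Here $\Delta(X_{j-1})\le s+2E_j-e_j$, so $X_{j-1}\in K_j$. Inequality (15) gives
$$P_j+2\alpha\omega_j\le3\alpha^2\zeta_j^2\,\mathbf 1\{W_j>s\},$$
which implies (16).

*Case $\omega_{j-1}>e_j$.* Let $p$ be the projection of $X_{j-1}$ onto $K_{j-1}$. Put
$$a:=e_j/\omega_{j-1}\in[0,1),\qquad q:=(1-a)p+aX_{j-1}.$$
By convexity, $\Delta(q)\le s+2E_{j-1}+e_j$, so $q\in K_j$. By the triangle and Cauchy–Schwarz inequalities,
$$\|Y_j-q\|^2\le\Big((1-a)\sqrt{P_{j-1}}+\sqrt a\sqrt{\alpha\omega_{j-1}}\Big)^2\le P_{j-1}+\alpha\omega_{j-1}.$$
On the event $W_j>s$, Lemma A.1 with comparator $q$ gives
$$P_j+2\alpha\omega_j\le\|Y_j-q\|^2+2\alpha N+2\alpha^2\zeta_j^2.$$
The right side is always nonnegative, because $|N|\le\zeta_j\|Y_j-q\|$. The inequality therefore also holds when $W_j\le s$. Since $q$ is $\mathcal G_{j-1}$-measurable, $N$ has conditional mean zero. Finally, $\overline W_j\ge W_{j-1}>s$ in this case, and (16) follows.

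Multiply (16) by $\mathbf 1\{\tau<j\}$, take expectations and sum over $j\le2m$. Since $P_\tau=\omega_\tau=0$,
$$\mathbb E\sum_{\tau<j\le2m}(W_j-s)_+\le3\alpha\,\mathbb E\sum_{\tau<j\le2m}\zeta_j^2\,\mathbf 1\{\overline W_j>s\}.$$

Integrate this over $s\ge s_0$ against $b^{-2}e^{(s-s_0)/b}\,ds$. The $j$-th term on the left becomes
$$Z_j-1-\log Z_j\ge Z_j/2-1.$$
With $y_j:=\zeta_j^2/\nu^2$, the $j$-th term on the right becomes at most
$$\frac{y_j}{12}\,e^{y_j/24}\,Z_{j-1}\le\frac{e^{y_j}}{12}\,Z_{j-1}.$$
By (3), its conditional mean is at most $Z_{j-1}/4$. As $Z_\tau=1$, we obtain $\Sigma/2-2m\le(\Sigma+1)/4$. This proves (14).

**Step 5: stationarity.** Fix $\delta\in(0,1)$ and take
$$s_0=C\Lambda+C(\varepsilon/\theta)\log(e/\delta)$$
with $C$ large. By (12) and (13), with probability at least $1-\delta/2$ we have both $E_{2m}\le s_0$ and $\tau\le m$.

Let $s_1:=3s_0+b\log(20/\delta)$. On this event, for $m<j\le2m$, the inequality $\Delta(X_j)>s_1$ implies $Z_j>20/\delta$. All the $X_j$ have the law of $x_0^{n+1}$. Hence, by (14) and Markov's inequality,
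$$\Pr\big[\Delta(x_0^{n+1})>s_1\big]=\frac1m\sum_{j=m+1}^{2m}\Pr\big[\Delta(X_j)>s_1\big]\le\frac\delta2+\frac{\delta\,\Sigma}{20m}\le\delta.$$
Since $\delta$ was arbitrary, (9) follows. ∎

## C General Convex Functions

### C.1 Proofs of Theorems 3.1 and 3.2

We prove a bound for any peaks satisfying
$$\bar\eta_i/2\le\bar\eta_{i+1}\le\bar\eta_i\le c/L,$$
with no weight decay. Let $w_i:=1/(\bar\eta_i2^i)$, and let $2^k\le T<2^{k+1}$. For $i\le k$,
$$w_i\le2^{k-i}w_k,\qquad \bar\eta_i\le2^{k-i}\bar\eta_k.\tag{17}$$
Write $Q_T:=\sum_{t\le T}\eta_t^2$.

**In expectation.** Lemma A.1 with $u=x^*$ and (2) give
$$\mathbb E\|x^{t+1}-x^*\|^2+2\eta_t\mathbb E\Delta(x^{t+1})\le\mathbb E\|x^t-x^*\|^2+8\eta_t^2\nu^2+16L\eta_t^2\,\mathbb Ef(x^t).\tag{18}$$
For $t\ge2$, we have $\eta_t\le2\eta_{t-1}$, so the last term is at most $2\eta_{t-1}\mathbb E\Delta(x^t)$. For $t=1$, it is at most $D^2$ by (1). Summing (18) shows that
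$$\mathbb E\|x^t-x^*\|^2\le2D^2+8\nu^2Q_T\qquad(t\le T+1).$$
Since the iterates lie in $\mathcal X$, we get $\mathbb E\|x^t-x^*\|^2\le8R^2$.

Let $d_i:=\mathbb E\Delta(x^{2^i})$. Inequality (18) with $t=1$ gives $d_1\le C(w_0D^2+\bar\eta_0\nu^2)$. For $1\le i<k$, apply Lemma 4.2 to epoch $i$, conditionally on its starting point and with $u=x^*$:
$$d_{i+1}\le\tfrac18d_i+C\big(w_iR^2+\bar\eta_i\nu^2\big).$$
Unrolling this recursion with (17) gives $d_k\le C(w_kR^2+\bar\eta_k\nu^2)$ for $k\ge1$.

The iterations $2^k,\dots,T$ form a warm-up with peak at most $\bar\eta_k$. Lemma 4.2, with $u$ equal to its starting point, now yields
$$\mathbb E\Delta(x^{T+1})\le C\big(w_kR^2+\bar\eta_k\nu^2\big).\tag{19}$$
For $k=0$, this is the bound on $d_1$.

**In high probability.** Let $P:=\max_{t\le T+1}\|x^t-x^*\|^2$. Lemma A.3, applied to all steps and to the first step, gives
$$P\le CD^2+\mathsf S(\nu^2Q_T),\qquad \Delta(x^2)\le Cw_0D^2+\mathsf S(\bar\eta_0\nu^2).$$
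The remainder bound in Lemma 4.3 is uniform in the starting point, so it remains valid after removing the conditioning. For $1\le i<k$,
$$\Delta(x^{2^{i+1}})\le\tfrac18\Delta(x^{2^i})+C_0w_iP+\mathsf S(\bar\eta_i\nu^2).$$
We unroll this recursion and treat the last partial epoch as before, adding the remainders. This gives
$$\Delta(x^{T+1})\le Cw_kP+\mathsf S(\bar\eta_k\nu^2).\tag{20}$$

For the peaks of Theorem 3.1,
$$w_k\le C\Big(\frac LT+\frac1{\eta\sqrt T}\Big),\qquad \bar\eta_k\le\frac{C\eta}{\sqrt T}.$$
Thus (19) proves Theorem 3.1, and its final claim is (19) with $\bar\eta_k=c/L$. Since also $P\le\operatorname{diam}(\mathcal X)^2$, (20) proves Theorem 3.2. ∎

### C.2 Proof of Proposition 3.3

Let $S_T:=\sum_{t\le T}\eta_t$ and $a:=L\wedge\frac1{2S_T}$. Take $x^1=D$ and $f_z(x)=\frac a2x^2+\sigma zx$, where $z$ is a uniform sign. Every product of factors $1-a\eta_t$ over a subset of $[T]$ is at least $1/2$. Hence
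$$\mathbb E\Delta(x^{T+1})\ge\frac a8\big(D^2+\sigma^2Q_T\big).$$

Suppose the right side is $O(1/\sqrt T)$. Then $S_T\ge c'\sqrt T(1+Q_T)$ for some $c'>0$ and all large $T$. Since $S_T\le\sqrt{TQ_T}$, the sequence $Q_T$ is bounded. But then
$$S_T\le S_m+\sqrt{T(Q_\infty-Q_m)}$$
for every $m$, which gives $S_T=o(\sqrt T)$. This is a contradiction. ∎

### C.3 Proof of Theorem 3.4

Epoch $i$ is a warm-up for $F_i:=F+\frac{\lambda_i}2\|\cdot-x^1\|^2$, where $\lambda_i=w_i/c$ is nonincreasing. Let $x_i^*$ be the minimizer of $F_i$, and let $\Delta_i:=F_i-F_i(x_i^*)$. We have $F\le F_{i+1}\le F_i$ and
$$F(x^*)\le\min F_i\le F(x^*)+\lambda_iD^2/2.$$
Therefore
$$\Delta(x)\vee\Delta_{i+1}(x)\le\Delta_i(x)+\lambda_iD^2/2.\tag{21}$$
By (2) and (21), the gradient variance at $x_i^*$ is at most $2\sigma^2+2L\lambda_iD^2$. Strong convexity of $F_i$ and the choice of $c$ give
$$C_0w_i\|x-x_i^*\|^2\le2C_0c\,\Delta_i(x)=\tfrac18\Delta_i(x).$$

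Let $d_i:=\mathbb E\Delta_i(x^{2^i})$. Apply Lemma 4.2 to $F_i$ with $u=x_i^*$. Using $\bar\eta_iL\le1$ and (21), we obtain
$$d_{i+1}\le\tfrac14d_i+C\big(w_iD^2+\bar\eta_i\nu^2\big)\qquad(i\ge1).$$
For the first step, apply Lemma A.1 to $F_0$ with $u=x^*$, noting that $\Delta_0(x^*)\le\lambda_0D^2/2$. With (1), (2) and (21), this gives $d_1\le C(w_0D^2+\bar\eta_0\nu^2)$. It gives the same bound on $\mathbb E\Delta(x^2)$, which settles $T=1$.

For $k\ge1$, unrolling with (17) gives $d_k\le C(w_kD^2+\bar\eta_k\nu^2)$. Apply Lemma 4.2 to the last partial epoch, with $u$ equal to its starting point, and then use (21). We obtain (19) with $D$ in place of $R$, which is the claim.

Under Assumption 4B, the noise bound is the same for every $F_i$. Using Lemmas A.3 and 4.3 in place of Lemmas A.1 and 4.2, the recursion holds for the random variables $\Delta_i(x^{2^i})$, with $\mathsf S(\bar\eta_i\nu^2)$ in place of $C\bar\eta_i\nu^2$. It follows that
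$$\Delta(x^{T+1})\le Cw_kD^2+\mathsf S(\bar\eta_k\nu^2).\qquad∎$$

## D Strongly Convex Functions

*Proof of Theorem 3.5.* The peaks satisfy the conditions of Appendix C.1. Let $k_0$ be the least $k\ge1$ with $2^k\ge\kappa/c^2$. Then
$$2^{k_0}\asymp1+\kappa,\qquad \bar\eta_i\asymp\frac1{\mu(1+\kappa)}\quad(i\le k_0),\qquad w_i=c\mu\quad(i\ge k_0).$$

First suppose $T<2^{k_0}$. Use (19) with $R^2\le D^2+\nu^2T\bar\eta_0^2$ to get
$$\mathbb E\Delta(x^{T+1})\le C\Big(\frac{\mu(1+\kappa)D^2}{T}+\frac{\nu^2}{\mu(1+\kappa)}\Big).\tag{22}$$
This is the claim, since $T+\kappa\asymp1+\kappa$ in this range.

Now suppose $2^k\le T<2^{k+1}$ with $k\ge k_0$, and let $d_i:=\mathbb E\Delta(x^{2^i})$. Inequality (22) at time $2^{k_0}-1$ gives $d_{k_0}\le C(\mu D^2+\bar\eta_{k_0}\nu^2)$. For $i\ge k_0$, quadratic growth implies $C_0w_i\|x-x^*\|^2\le\Delta(x)/8$. Lemma 4.2 with $u=x^*$ therefore gives
$$d_{i+1}\le\tfrac14d_i+C\bar\eta_i\nu^2.$$
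Unroll this recursion, and apply Lemma 4.2 to the last partial epoch with $u$ equal to its starting point:
$$\mathbb E\Delta(x^{T+1})\le C\big(4^{k_0-k}\mu D^2+\bar\eta_k\nu^2\big)\le C\Big(\frac{\mu(1+\kappa)^2D^2}{T^2}+\frac{\nu^2}{\mu T}\Big).$$
This is the claim, since $T+\kappa\asymp T$ in this range.

Under Assumption 4B, use (20) with $P\le CD^2+\mathsf S(\nu^2T\bar\eta_0^2)$ in place of (19), and Lemma 4.3 in place of Lemma 4.2. Each bound above then holds for the random gap, with every term of the form $Ca\nu^2$ replaced by $\mathsf S(a\nu^2)$. We conclude that
$$\Delta(x^{T+1})\le C\,\frac{\mu(1+\kappa)^2D^2}{T(T+\kappa)}+\mathsf S\Big(\frac{\nu^2}{\mu(T+\kappa)}\Big),$$
which is the high-probability statement. ∎
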